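# The Information Missing from the Work Statistics of a Chaotic Quench

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much the work statistics of a single quench reveals about the quench itself. For a sudden quench between two independent $N\times N$ Hamiltonians from the Gaussian unitary ensemble, the exact work distributions at all temperatures leave finitely many inequivalent candidates. We prove that their conditional entropy is $(\kappa+o(1))N^2$ as $N\to\infty$, where $\kappa=\frac12\log 2\pi-\frac14-\frac{\gamma_E}{2}=0.3803\ldots$ and $\gamma_E$ is Euler's constant. The same constant gives a sharp threshold for the length of a list that contains the true quench. The main step is to show that the matrix of transition probabilities has relative entropy $o(N^2)$ with respect to a uniformly random doubly stochastic matrix.

---

The work done on an isolated quantum system is a random variable defined by two energy measurements [1]. Its averaged distribution has been computed for quenches involving random matrix Hamiltonians [2–4]. Chenu, Molina-Vilaplana and del Campo [4] treated two independent Hamiltonians from the Gaussian unitary ensemble (GUE). They obtained the pair correlations of the transition probabilities, and showed that the work distribution fixes the Loschmidt echo of the thermofield double state, a probe of information scrambling. This suggests an inverse question. If the work distribution of one such quench is known exactly at every temperature, how much information about the quench is still missing?

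The question leads to the recovery of a unitary matrix from the moduli of its entries, which has been studied mostly in small dimensions [5, 6]. The count $2^{N(N-3)/2}$ for the discrete ambiguities appears in Ref. [5], and is quoted as a generic upper bound in Ref. [7]. The linearized problem defines the defect of a unitary matrix [8]. Karabegov proved that it is almost surely nondegenerate [9], a fact that also governs Kirkwood–Dirac positivity [10]. This makes the ambiguity finite, but does not measure it.

In this work, we determine the missing information to leading order in $N$. This requires the Jacobian of the map from unitaries to transition probabilities, and the joint entropy of all these probabilities. For the Jacobian we estimate small and intermediate singular values separately, as in proofs of the circular law [11]. For the entropy we use integration by parts in the manner of Malliavin [12], along vector fields built recursively. The recursion is modeled on the state evolution of orthogonal and vector approximate message passing [13], which has also been used in phase retrieval [14]. No theorem about those algorithms is needed.

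## 1. Quenches with the same work statistics

*Work probability distribution function.—* Let $\hat H_0$ and $\hat H_\tau$ be independent GUE matrices with ordered eigenvalues $E_j^0$ and $E_i^\tau$. With random phases for the eigenvectors, the overlap matrix $U_{ij}=\langle i_\tau|j_0\rangle$ is Haar distributed and independent of both spectra. A sudden quench of the thermal state of $\hat H_0$ has work distribution

$$
p_\beta(W)=\sum_{i,j}\frac{e^{-\beta E_j^0}}{Z(\beta)}\,B_{ij}\,\delta(W-E_i^\tau+E_j^0),\qquad B_{ij}=|U_{ij}|^2. \tag{1}
$$

We identify two quenches if they differ by a change of basis and a common shift of energy. The *twins* of a quench are the quenches of dimension $N$, itself included, that have the same $p_\beta$ for every $\beta\ge0$. Twins also share the Loschmidt echo of Ref. [4] at all times and temperatures.

Almost surely, (1) has $N^2$ distinct atoms. The dependence of their weight ratios on $\beta$ gives the initial energy of each atom, up to a common shift. The positions then give the final energies, and the weights give $B$. Hence twins correspond exactly to unitaries $U'$ with $|U'_{ij}|^2=B_{ij}$, modulo phases of rows and columns.

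*Main results.—* The matrix $B$ is doubly stochastic. It is determined by its corner $b=(B_{ij})_{i,j<N}\in\mathbb R^n$, where $n=(N-1)^2$. The map $U\mapsto b$ is a submersion almost everywhere [9], so $b$ has a density $f$. By Sard's theorem and compactness, the number $\mathcal N$ of twins is almost surely finite. All limits below are as $N\to\infty$.

**Theorem 1.** *The relative entropy of the law of $B$ with respect to the uniform law on doubly stochastic matrices is $o(N^2)$. Moreover,*

$$
\mathbb E\,\big|\log f(b)-N^2(\log N-1)\big|=o(N^2). \tag{2}
$$

**Theorem 2.** *Let $P_*$ be the conditional probability of the true quench, given $p_\beta$ for all $\beta\ge0$. Then*

$$
\frac1{N^2}\log\frac1{P_*}\longrightarrow\kappa=\frac12\log2\pi-\frac14-\frac{\gamma_E}2\qquad\text{in }L^1. \tag{3}
$$

*In particular, the conditional entropy of the quench is $(\kappa+o(1))N^2$. For every $\varepsilon>0$:*

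1. *Some list of at most $e^{(\kappa+\varepsilon)N^2}$ quenches, determined by the work statistics, contains the true quench with probability tending to one.*
2. *For any such list of length at most $e^{(\kappa-\varepsilon)N^2}$, this probability tends to zero.*
3. *With probability tending to one, $\kappa-\varepsilon\le N^{-2}\log\mathcal N\le\kappa+\frac12\log2+\varepsilon$.*

Since $\kappa>\frac12\log2$, the count $2^{N(N-3)/2}$ is not an upper bound for large $N$.

### 1.1 Jacobian of the transition probabilities

Unmarked norms are Euclidean or Hilbert–Schmidt norms, and $\circ$ is the entrywise product. We give $\mathrm U(N)$ the Hilbert–Schmidt metric. For a real matrix $\theta$, put

$$
\Phi(\theta)=(\theta\circ U)U^\dagger,\qquad M(\theta)=\Phi(\theta)-\Phi(\theta)^\dagger. \tag{4}
$$

For Hermitian $H$, the derivative of $\sum\theta_{ij}B_{ij}$ along $iHU$ is $-i\,\mathrm{Tr}(HM(\theta))$. Thus the singular values $\sigma_1\le\dots\le\sigma_n$ of the derivative of $U\mapsto b$ are those of $M$ on *corner matrices*, meaning matrices whose last row and column vanish. The Jacobian is $J=\prod_r\sigma_r$. Write $\mu=\min_{ij}|U_{ij}|$.

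**Proposition 3.** *For Haar distributed $U$,*

$$
\mathbb E\,\Big|\log J-\sum_{ij}\log|U_{ij}|\Big|=o(N^2), \tag{5}
$$

$$
\lim_{\varepsilon\to0}\ \limsup_{N}\ \frac1{N^2}\,\mathbb E\sum_r\log_+\frac{\varepsilon}{\sqrt N\sigma_r}=0. \tag{6}
$$

*In addition, every unitary with $\mu>0$ satisfies $J\le(2N^2/n)^{n/2}\mu^{-2N}\prod_{ij}|U_{ij}|$.*

The proof is in Appendices B–D. We will often use that a row of $B$ is a vector of independent exponential variables divided by their sum. This gives

$$
\mathbb P(NB_{ij}\le t)\le t,\qquad \mathbb P(NB_{ij}>t)\le e^{-t/2},\qquad \mathbb E\log(1/\mu)=O(\log N). \tag{7}
$$

### 1.2 Conditional probability of the true quench

We now deduce Theorem 2 from Theorem 1 and Proposition 3.

The rephasings of $U$ form a torus of dimension $2N-1$. Its volume $v$ is $(2\pi)^{2N-1}$ times the square root of a Gram determinant that depends only on $B$. This determinant is at most $1$ by Hadamard's inequality, and at least $\mu^{2(2N-1)}$ by the matrix-tree theorem. Hence $\mathbb E|\log v|=O(N\log N)$. The coarea formula gives

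$$
P_*=\frac{v}{V_N\,J(U)\,f(b)},\qquad V_N=\mathrm{Vol}\,\mathrm U(N)=\frac{(2\pi)^{N(N+1)/2}}{\prod_{k<N}k!}. \tag{8}
$$

Apply Stirling's formula to $V_N$, and the law of large numbers to each row in (5). Up to errors that are $o(N^2)$ in $L^1$,

$$
\log V_N=N^2\left(\tfrac12\log2\pi-\tfrac12\log N+\tfrac34\right),\qquad
\log J=-\tfrac12N^2(\log N+\gamma_E).
$$

Adding (2) proves (3).

For item 1, list the twins of conditional probability at least $e^{-(\kappa+\varepsilon)N^2}$. In item 2, the success probability is at most

$$
\mathbb P\big(P_*>e^{-(\kappa-\varepsilon/2)N^2}\big)+e^{-\varepsilon N^2/2}\longrightarrow0.
$$

This also gives the lower bound in item 3. Finally, a twin $U'$ has conditional probability $P_*J(U)/J(U')$. By Proposition 3, with probability tending to one this is at least $P_*2^{-N^2/2-o(N^2)}$ for all twins at once. The upper bound follows. ∎

## 2. Entropy of the transition probabilities

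### 2.1 Reduction to noisy data

Put $u=\sqrt{2N}\,U$, and view it in $\mathcal V=\mathbb C^{N\times N}$ with the real inner product $\mathrm{Re}\,\mathrm{Tr}(A^\dagger A')$. Each *site* $\alpha=(i,j)$ carries a vector $u_\alpha\in\mathbb R^2$, which is asymptotically standard Gaussian. Define

$$
x_\alpha=e^{-|u_\alpha|^2/2}=e^{-NB_\alpha},\qquad y_\alpha=x_\alpha+\eta\zeta_\alpha\pmod 1,
$$

where the $\zeta_\alpha$ are independent standard Gaussians. Let $h(\eta)\le0$ be the differential entropy of the corner of $y$ on the torus $(\mathbb R/\mathbb Z)^n$, and let $I(\eta)$ be its Fisher information. We shall prove

$$
h(0)=-o(N^2). \tag{9}
$$

This implies Theorem 1, as follows. A change of variables shows that $b$ has entropy $h(0)+n-n\log N$. The polytope of possible corners lies in a product of simplices, so its volume $\Omega$ obeys

$$
\log\Omega\le-(N-1)\log(N-1)!=N^2(1-\log N)+o(N^2).
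$$

The relative entropy is $\log\Omega$ minus the entropy of $b$. It is nonnegative, so it is $o(N^2)$ and the bound on $\log\Omega$ is attained up to $o(N^2)$. The negative part of $\log(\Omega f(b))$ has mean at most $1/e$, which gives (2).

*Integration by parts.—* The map $\mathcal RA=UA^\dagger U$ is an orthogonal involution of $\mathcal V$. Its $-1$ eigenspace is the tangent space at $u$. For a tangent vector $\xi$,

$$
(\partial_\xi\mathcal R)A=\frac{\xi A^\dagger U+UA^\dagger\xi}{\sqrt{2N}},\qquad \|\partial_\xi\mathcal R\|\le2\|\xi\|. \tag{10}
$$

Let $K$ be a smooth field of linear maps from a Euclidean space into the tangent space. Its divergence is defined by

$$
\mathbb E\,\partial_{Ke}F=\mathbb E[F\,\delta K\cdot e]
$$

for all vectors $e$ and test functions $F$. We write $\delta$ when derivatives are taken at fixed $y$, and $\delta_0$ when they are taken at fixed $\zeta$. Both obey the product rule

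$$
\delta(KA)=A^T\delta K-\sum_e(\partial_{Ke}A)^Te, \tag{11}
$$

where $e$ runs over an orthonormal basis. The Laplacian of $u$ is $-u/2$. Therefore $K_0=1-\mathcal R$, which is twice the tangent projection, satisfies $\delta_0K_0=u$.

**Lemma 4.** $\displaystyle\lim_{\eta_0\to0}\limsup_N N^{-2}\int_0^{\eta_0}\eta\,I(\eta)\,d\eta=0.$

*Proof.* Let $A$ be the adjoint of the derivative of the corner of $x$ with respect to $u$. Explicitly, $A\theta=-\frac12K_0(u\circ x\circ\theta)$, and

$$
\|A\theta\|=\sqrt{N/2}\,\|M(x\circ\theta)\|. \tag{12}
$$

For $0<\lambda\le1$, put $K=A(A^TA+\lambda^2)^{-1}$ and $Q=\lambda^2(A^TA+\lambda^2)^{-1}$. Then $A^TK+Q=1$. Integration by parts in $u$ and in $\zeta$ gives, for functions of the corner of $y$,

$$
\mathbb E\nabla F(y)=\mathbb E\big[F(y)\,(\delta_0K+Q\zeta/\eta)\big].
$$

The score is thus minus a conditional expectation of $\delta_0K+Q\zeta/\eta$. It follows that

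$$
I(\eta)\le\mathbb E\|\delta_0K\|^2+\eta^{-2}\,\mathbb E\,\mathrm{Tr}\,Q.
$$

The Ricci curvature of $\sqrt{2N}\,\mathrm U(N)$ is at most $1/4$. The integrated Bochner formula, applied to each column of $K$, gives $\mathbb E\|\delta_0K\|^2\le\mathbb E\|K\|^2+\mathbb E\|\nabla K\|^2$. By (10), $\|\partial_\xi K\|\le3\lambda^{-2}\|\partial_\xi A\|\le C\lambda^{-2}\|\xi\|$. Hence $\mathbb E\|\delta_0K\|^2\le CN^2\lambda^{-4}$.

Choose $\lambda=\eta^{1/3}$, and let $a_r$ be the singular values of $A$. With $\lambda_0=\eta_0^{1/3}$,

$$
\int_0^{\eta_0}\eta I(\eta)\,d\eta\le CN^2\lambda_0^2+\frac32\,\mathbb E\sum_r\log\Big(1+\frac{\lambda_0^2}{a_r^2}\Big).
$$

Each logarithm is at most $\lambda_0+2\log_+(\sqrt{\lambda_0}/a_r)$. By (12) and the min-max principle,

$$
\#\{a_r\le s\}\le\#\{x_\alpha\le\sqrt s\}+\#\{\sqrt{N/2}\,\sigma_r\le\sqrt s\}.
$$

Integrate this against $ds/s$ on $(0,\sqrt{\lambda_0})$, and apply (6) and (7). ∎

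**Proposition 5.** *For every fixed $\eta>0$, $I(\eta)=o(N^2)$.*

Together these two statements prove (9). De Bruijn's identity $h'=\eta I$ and lower semicontinuity of relative entropy give

$$
-h(0)\le-h(\eta_1)+\int_0^{\eta_1}\eta I(\eta)\,d\eta.
$$

The entropy $h(\eta_1)$ is at least that of the noise alone, so $h(\eta_1)/n\to0$ uniformly in $N$ as $\eta_1\to\infty$. Lemma 4 controls the integral near zero. On the remaining interval, use Proposition 5 and dominated convergence, with $I(\eta)\le n/\eta^2$.

The rest of this section proves Proposition 5. From now on $\eta$ is fixed.

### 2.2 Alternating products of operators

The law of $(u,\zeta)$ satisfies a logarithmic Sobolev inequality with a constant independent of $N$. Consequently [15],

$$
\|F-\mathbb EF\|_{L^p}\le C\sqrt p\,\big\|\,\|\nabla F\|\,\big\|_{L^p}\qquad(p\ge2). \tag{13}
$$

All our fields are equivariant under permutations of rows and of columns, rephasings, and complex conjugation. The last two act on $u$ only. An equivariant $\mathcal V$-valued field has mean zero. Distinct sites carry inequivalent representations of the rephasings, so an equivariant field $A$ of real-linear operators on $\mathcal V$ has scalar mean:

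$$
\mathbb EA=(\mathbb E\,\mathrm{tr}A)\,1,\qquad \mathrm{tr}=\mathrm{Tr}_{\mathcal V}/(2N^2). \tag{14}
$$

Call such a field *regular* if $\|A\|_{\rm op}$ and $\sup_{\|\xi\|=1}\|\partial_\xi A\|$ are $O(1)$ in every $L^p$, where $\xi$ ranges over directions in $(u,\zeta)$. Regular fields form an algebra containing $\mathcal R$. We use two kinds of letters:

- A *local letter* is a regular field of mean zero that is block diagonal over the sites.
- A *global letter* is $\mathcal R$, $\mathcal M$ or $\mathcal M\mathcal R$, where $\mathcal M$ is regular, has mean zero, and acts by left or by right matrix multiplication.

A *reduced word* is an alternating product of local and global letters, with at most one global letter different from $\mathcal R$. The next lemma is an entrywise form of asymptotic freeness [16]. Here the letters are all functions of the same random variables.

**Lemma 6.** *If a reduced word of fixed length contains a global letter, its largest matrix entry is $O(N^{-1/2+\varepsilon})$ in every $L^p$, for every $\varepsilon>0$.*

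*Proof.* Local letters at either end do not affect the claim. So let $A=X_0D_1X_1\cdots D_kX_k$, with $X_j$ global and $D_j$ local, and induct on $k$.

Differentiate an entry of $A$ in a unit direction. A multiplication operator has operator norm at most $(2N)^{-1/2}$ times its Hilbert–Schmidt norm. With (10), this shows that differentiating a global letter contributes $O(N^{-1/2})$. Differentiating $D_j$ contributes

$$
|a\cdot(\partial D_j)a'|\le C\|a\|_\infty\|a'\|\,\|\partial D_j\|,
$$

where $a$ is a row of $X_0\cdots X_{j-1}$ and $a'$ is a column of $X_j\cdots X_k$. The induction hypothesis bounds $\|a\|_\infty$. By (13) and a union bound, the claim holds for $A-\mathbb EA$.

By (14), it remains to bound $\mathbb E\,\mathrm{tr}A$. It vanishes for $k=0$, since antilinear maps have real trace zero. For $k\ge1$,

$$
\mathrm{tr}A=\mathrm{tr}\big((X_kX_0)D_1\cdots X_{k-1}D_k\big).
$$

Conjugation by $\mathcal R$ exchanges left and right multiplications, so $X_kX_0$ is either a global letter or the identity. If it is the identity and $k=1$, the mean trace is zero. In all other cases, cyclicity leaves the trace of a shorter word containing a global letter, times a regular block diagonal field. The induction hypothesis applies to it. ∎

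We need one consequence. Suppose that a reduced word $A$ begins with a global letter. Suppose also that $A'$ is either $1$, or a reduced word in $\mathcal R$ and local letters that ends in $\mathcal R$. Then

$$
(AA')_{\alpha\alpha}=\text{a bounded deterministic scalar}+o(1)\quad\text{in every }L^p. \tag{15}
$$

To see this, reduce the product at the junction, splitting any product of two local letters into its mean and a local letter. The outer letters are global, so every resulting term is a scalar or a reduced word containing a global letter.

### 2.3 A recursion that reduces the divergence

Let $\rho$ be the density of $\eta\zeta_\alpha$ modulo one. It is smooth, periodic and positive. Put

$$
g_\alpha=\nabla_{u_\alpha}\log\rho(y_\alpha-x_\alpha).
$$

This vector is parallel to $u_\alpha$, is bounded together with its derivatives, and has mean zero over $\zeta_\alpha$. Differentiating the joint density of $(u,y)$ gives

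$$
\delta K_0=u-g+\mathcal Rg. \tag{16}
$$

If the $u_\alpha$ were independent Gaussians, translation of one site would have divergence $u_\alpha-g_\alpha$. We will modify $K_0$ so that the extra term in (16) becomes small. Each step uses the following statement about a single site, proved in Appendix A.

**Lemma 7.** *There is a continuous function $T$ with $0<T(\gamma)<\gamma$ for $\gamma>0$ and with the following property. Let $u,z\in\mathbb R^2$ be independent centered Gaussians of covariances $1$ and $\gamma$. Then there is a smooth, compactly supported, $\mathrm O(2)$-equivariant $2\times2$ matrix function $\varphi(u,z)$, with $u^T\varphi=0$ and $\mathbb E\varphi=1$, such that*

$$
w=\varphi^T(u+z)-(\nabla_u+\gamma\nabla_z)\cdot\varphi-u-z \tag{17}
$$

*is uncorrelated with $u$ and $z$, and has scalar covariance $\gamma'\in(0,T(\gamma)]$. The divergence in (17) acts on each column of $\varphi$.*

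Start from $w_0=-g$ and $\gamma_0=\lim\frac12\mathbb E|g_\alpha|^2>0$. At step $t$, apply Lemma 7 with $\gamma=\gamma_t$, set $\gamma_{t+1}=\gamma'$, and define

$$
\begin{aligned}
z_t&=-\mathcal Rw_t, & \varphi_t&=\varphi(u,z_t),\\
w_{t+1}&=w(u,z_t), & K_{t+1}&=K_0-K_t(\varphi_t-1)\mathcal R.
\end{aligned} \tag{18}
$$

Here $\varphi$ and $w$ act site by site. Every $K_t$ takes values in the tangent space, and $\gamma_t\to0$ by continuity of $T$.

The derivative $z_t'$ of $z_t$ with respect to $u$ satisfies

$$
z_t'=-\mathcal R\big(\partial_uw_t+\partial_zw_t\,z_{t-1}'\big)-\mathcal M_t,\qquad
\mathcal M_t\xi=\frac{\xi w_t^\dagger U+Uw_t^\dagger\xi}{\sqrt{2N}}, \tag{19}
$$

with no $\partial_z$ term for $t=0$. We use this formula to define $z_t'$ on all of $\mathcal V$. Unless stated otherwise, $y$ is held fixed. Holding $\zeta$ fixed changes only the block diagonal factor $\partial_uw_0$.

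*Regularity.—* Let $\Lambda_t$ be the operator norm of the full derivative of $z_t$ in $(u,\zeta)$, with $\Lambda_{-1}=0$. Then

$$
\Lambda_t\le C\big(1+\Lambda_{t-1}+N^{-1/2}\|w_t\|_{\rm op}\big).
$$

Apply (13) with $p=N$ to the matrix elements of $w_t$ between vectors in a $1/4$-net of the unit sphere. The net has size $C^N$, so the $L^N$ norm of $\|w_t\|_{\rm op}$ is at most $C\sqrt N\,\|1+\Lambda_{t-1}\|_{L^N}$. By induction, $\Lambda_t$ and $N^{-1/2}\|w_t\|_{\rm op}$ are bounded in $L^N$. Hence all the operator fields in (18) and (19) are regular, and $z_{t,\alpha}$ has bounded moments.

**Lemma 8.** *For each fixed $t$ and each site $\alpha$:*

1. *$(\delta K_t)_\alpha=(u-g+z_t)_\alpha+o(1)$ in $L^2$.*
2. *$(K_t)_{\alpha\alpha}\to1$ and $(z_t'K_t)_{\alpha\alpha}\to\gamma_t$ in every $L^p$.*
3. *$(u_\alpha,z_{t,\alpha})$ converges in law to a pair of independent centered Gaussians of covariances $1$ and $\gamma_t$.*

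*Proof.* Assume that all three statements hold at earlier steps. Sites are exchangeable, so an error is $o(1)$ in $L^2$ at one site exactly when its total mean square is $o(N^2)$. The isometry $\mathcal R$ therefore preserves such errors.

*The divergence.* For $t=0$, statement 1 is (16). For $t\ge1$, put $A=K_{t-1}(\varphi_{t-1}-1)$. The product rule (11), statements 1 and 2 at step $t-1$, and $\varphi_{t-1}^Tg=0$ give

$$
\delta A=w_t+g+o(1).
$$

A second use of (11), with (10), gives

$$
\delta(A\mathcal R)=\mathcal R\,\delta A-Pu-uP',\qquad
P=\frac1{2N}\sum_e(Ae)e^\dagger,\quad P'=\frac1{2N}\sum_ee^\dagger(Ae).
$$

Let $\mathcal P$ be left multiplication by $P$. It is the orthogonal projection of $A$ onto left multiplications, and $\|P\|_{\rm op}\le\|A\|_{\rm op}$. Thus $\mathcal P$ is regular, and

$$
\|P\|^2/N=\mathrm{tr}(\mathcal P^TA).
$$

The mean of $\mathcal P$ is $\mathbb E\,\mathrm{tr}A$, which tends to zero by statements 2 and 3 at step $t-1$. Expand $A$ in reduced words in $\mathcal R$ and local letters. Multiplying each by the centered part of $\mathcal P^T$ gives a reduced word containing a global letter. Lemma 6 yields $\mathbb E\|P\|^2=o(N)$, so $\mathbb E\|Pu\|^2=o(N^2)$. The same argument applies to $uP'$. Therefore

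$$
\delta K_t=u-g+\mathcal Rg-\mathcal R(w_t+g)+o(1)=u-g+z_t+o(1).
$$

*The diagonal blocks.* By Lemma 7 and the earlier Gaussian limits, the means of $\varphi_s-1$ for $s<t$, and of $\partial_zw_s$ for $1\le s\le t$, tend to zero. So do the means of both multiplications in $\mathcal M_s$ for $s\le t$, since they equal $\frac12\mathbb E[u_\alpha\cdot w_{s,\alpha}]$. Centering these factors changes products by $o(1)$ in operator norm, in every $L^p$.

Unfolding (18) now expresses $K_t-1$ as a combination of reduced words ending in $\mathcal R$. Unfolding (19) expresses $z_t'$ as a combination of reduced words beginning with a global letter. Lemma 6 and (15) give

$$
(K_t)_{\alpha\alpha}=1+o(1),\qquad (z_t'K_t)_{\alpha\alpha}=c_N+o(1),
$$

with $c_N$ a bounded deterministic scalar. Likewise, at fixed $\zeta$, $(z_t'K_0)_{\alpha\alpha}=c_N'+o(1)$.

*The Gaussian limit.* Let $F=F(u_\alpha,z_{t,\alpha})$ have bounded first derivatives. The derivative of $z_{t,\alpha}$ in $\zeta_\alpha$ is a diagonal block of $\mathcal R(\partial_zw_t)\mathcal R\cdots(\partial_zw_1)\mathcal R$ applied to a bounded vector. It is $o(1)$ by Lemma 6. The Poincaré inequality in $\zeta_\alpha$ then gives $\mathbb E[Fg_\alpha]\to0$.

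Pass to a subsequence along which $c_N\to c$, $c_N'\to c'$, and the law of $(u_\alpha,z_{t,\alpha})$ converges. The identity $\delta_0K_0=u$ and statement 1 give, for the limiting pair,

$$
\mathbb E[Fu]=\mathbb E[\nabla_uF+c'\nabla_zF],\qquad
\mathbb E[F(u+z)]=\mathbb E[\nabla_uF+c\nabla_zF].
$$

Subtracting, with $F$ a coordinate of $u$, shows that $u$ and $z$ are uncorrelated. Taking $F$ to be a coordinate of $z$ then gives $c'=0$ and

$$
c=\lim\tfrac12\mathbb E|z_{t,\alpha}|^2=\lim\tfrac12\mathbb E|w_{t,\alpha}|^2=\gamma_t.
$$

The two identities are now Stein's characterization of the claimed Gaussian law. ∎

### 2.4 Vanishing of the Fisher information

It suffices to bound the Fisher information of the whole matrix $y$, which dominates that of its corner. Its score at site $\alpha$ is $\mathbb E[\psi_\alpha\mid y]$, where $\psi_\alpha=(\rho'/\rho)(y_\alpha-x_\alpha)$. At one site, define

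$$
\chi(u,y)=\frac{u}{|u|^2}\,\frac{\rho(y-x)-\rho(y)}{x\,\rho(y-x)},\qquad x=e^{-|u|^2/2}.
$$

By periodicity, $\rho(y-x)-\rho(y)$ vanishes at $x=0$ and at $x=1$. Thus $\chi$ is smooth and bounded, with bounded derivatives. Differentiation gives

$$
\nabla_u\cdot\chi-\chi\cdot(u-g)=\psi.
$$

Test the definition of $(\delta K_t)_\alpha$ against $\chi(u_\alpha,y_\alpha)$ times an arbitrary function of the whole matrix $y$. Statements 1 and 2 of Lemma 8 yield

$$
\mathbb E[\psi_\alpha\mid y]=\mathbb E[\chi(u_\alpha,y_\alpha)\cdot z_{t,\alpha}\mid y]+o(1)\quad\text{in }L^2.
$$

Hence $\limsup_N I(\eta)/N^2\le2\|\chi\|_\infty^2\gamma_t$. Letting $t\to\infty$ proves Proposition 5, and with it Theorem 1. ∎

## 3. Summary and Discussion

For a sudden quench between large independent GUE Hamiltonians, complete knowledge of the work statistics leaves $\kappa/\log2\approx0.549$ bits per transition undetermined. The transition probabilities themselves have, to leading order, the largest entropy that their row and column sums allow. The proof uses only that the overlap matrix is Haar distributed and independent of the spectra, and that the transition energies are distinct.

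Two points remain open. We obtain no rate in Theorem 1. Also, $\kappa$ is the exact exponent for the twins that carry almost all the conditional probability. For the unweighted count $\mathcal N$ we prove only the bounds in Theorem 2, because we do not exclude a larger family of twins with negligible total probability.

## Appendix A. The single-site estimate

We prove Lemma 7. Put $\tilde u=u-z/\gamma$, and define

$$
\hat u=\mathbb E\big[u\,\big|\,|u|,\tilde u\big],\qquad m=\tfrac12\mathbb E|u-\hat u|^2.
$$

In the coordinates $(u,\tilde u)$, the operator $\nabla_u+\gamma\nabla_z$ is the gradient in $u$. Let $p$ be the density in these coordinates, and let $\vartheta$ be the polar angle of $u$. Set

$$
F=c(|u|,|\tilde u|)\,(u-\hat u),
$$

with $c\ge0$ smooth, compactly supported in $(0,\infty)^2$, and normalized by $\mathbb E[u\cdot F]=2$.

The function $pF$ has zero integral in $\vartheta$. Let $-pa$ be its primitive of mean zero, and put $\varphi=(iu)a^T$, where $iu$ is $u$ rotated by a right angle. Then $\varphi$ is smooth, compactly supported and equivariant, with $u^T\varphi=0$. Equation (17) reads $w=F-u-z$.

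Integration by parts and equivariance give $\mathbb E[uF^T]=\mathbb E\varphi=1$ and $\mathbb E[zF^T]=\gamma$. Hence $w$ is uncorrelated with $u$ and $z$, and

$$
\gamma'=\tfrac12\mathbb E|F|^2-1-\gamma.
$$

This is positive because $F$ has compact support. As the cutoff is removed, $\frac12\mathbb E|F|^2\to1/m$. It therefore suffices to find a continuous $m_0$ with

$$
m\ge m_0(\gamma)>\frac1{1+2\gamma}. \tag{20}
$$

We can then take $T(\gamma)$ to be the average of $\gamma$ and $1/m_0-1-\gamma$.

Given $\tilde u$, the vector $u$ is Gaussian with covariance $(1+\gamma)^{-1}$ and some mean $\nu$. The variable $q=(1+\gamma)|\nu|^2/2$ is exponential with mean $\gamma$. By reflection symmetry, the component of $u$ perpendicular to $\nu$ contributes $(1+\gamma)^{-1}$ to $2m$. In polar coordinates, the parallel component contributes

$$
\frac{e^{-q}}{1+\gamma}\int_0^\infty t e^{-t}\,
\frac{2(I_0I_0''-I_0'^2)}{I_0}\big(2\sqrt{qt}\big)\,dt, \tag{21}
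$$

where $I_0$ is the modified Bessel function. At argument $2\sqrt s$,

$$
I_0=\sum_{k\ge0}\frac{s^k}{k!^2},\qquad
2(I_0I_0''-I_0'^2)=\sum_{k\ge0}\binom{2k}{k}\frac{s^k}{(k+1)!^2}.
$$

The second series, multiplied by $1+s/2$, dominates the first term by term. Indeed, $\binom{2k}{k}/(k+1)^2+\frac12\binom{2k-2}{k-1}\ge1$ for $k\ge1$. The fraction in (21) is thus at least $(1+qt/2)^{-1}$. By Jensen's inequality, the integral is at least $(1+q)^{-1}$. Consequently,

$$
m\ge m_0:=\frac{1+\mathbb E[e^{-q}/(1+q)]}{2(1+\gamma)}
>\frac{1+\mathbb Ee^{-2q}}{2(1+\gamma)}=\frac1{1+2\gamma}.
$$

This proves (20). ∎

## Appendix B. Spectrum of the Berezin transform

Put $\omega_{ij}=U_{ij}/|U_{ij}|$, and define two unitary matrices of size $N^2$:

$$
S^0_{ij,kl}=\bar U_{il}\bar U_{kj},\qquad S_{ij,kl}=\omega_{ij}\,S^0_{ij,kl}\,\omega_{kl}.
$$

Up to complex conjugation and a diagonal change of variables, $S$ is Karabegov's Berezin transform [9]. Expanding $\|M\|^2=2\|\Phi\|^2-2\,\mathrm{Re}\,\mathrm{Tr}\,\Phi^2$ gives

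$$
\|M(\theta)\|=\|(1-S)(|U|\circ\theta)\|, \tag{22}
$$

where $|U|$ is the matrix of moduli. Let $\Delta$ be the least integer such that every arc of length $\ell$ contains $N^2\ell/2\pi$ eigenvalues of $S$, up to an error of at most $\Delta$.

**Lemma 9.** $\mathbb E\Delta\le CN^{11/6}$.

*Proof.* The matrix $S$ is unitarily equivalent to $DS^0$, where $D=\mathrm{diag}(\omega_{ij}^2)$. For $|z|=1-\epsilon<1$, the resolvent $G=(1-zDS^0)^{-1}$ has operator norm at most $1/\epsilon$ and Hermitian part at least $1/2$. Every compression of $G$ therefore has an inverse of operator norm at most $2$.

Split operators into $N\times N$ blocks according to the row index $i$. By exchangeability of the rows, $\mathbb E\|G_{12}\|^2\le2\epsilon^{-2}$. Let $I=\{1,2\}$, with complement $O$. The Schur complement formula gives $F:=G_{II}^{-1}=1-D_I\Sigma$, where

$$
\Sigma=zS^0_{II}+z^2S^0_{IO}(1-zD_OS^0_{OO})^{-1}D_OS^0_{OI}.
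$$

Since $F_{12}=-F_{11}G_{12}G_{22}^{-1}$, we have $\mathbb E\|\Sigma_{12}\|^2\le32\epsilon^{-2}$.

Now rotate the first two rows of $U$ by $V\in\mathrm U(2)$. This preserves the law of $U$ and leaves $D_O$ unchanged, so it sends $\Sigma_{ab}$ to $\sum_{c,d}\bar V_{ac}\bar V_{bd}\Sigma_{cd}$. For

$$
\bar V=\frac1{\sqrt2}\begin{pmatrix}1&e^{is}\\1&-e^{is}\end{pmatrix},
$$

the average of the new $\Sigma_{12}$ over $s$ is $\Sigma_{11}/2$. Hence $\mathbb E\|\Sigma_{11}\|^2\le4\,\mathbb E\|\Sigma_{12}\|^2$, and by symmetry $\mathbb E\|\Sigma\|^2\le C\epsilon^{-2}$.

From $G_{II}-1=G_{II}D_I\Sigma$ we get $\mathbb E|\mathrm{Tr}\,G_{11}-N|\le C\sqrt N\epsilon^{-2}$. Sum over the rows and use Cauchy's formula with $\epsilon=1/(k+1)$. This gives $\mathbb E|\mathrm{Tr}\,S^k|\le Ck^2N^{3/2}$. The Erdős–Turán inequality [17] states that

$$
\Delta\le1+C\Big(\frac{N^2}{k_0}+\sum_{k\le k_0}\frac{|\mathrm{Tr}\,S^k|}{k}\Big).
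$$

Take $k_0=\lceil N^{1/6}\rceil$. ∎

## Appendix C. Small singular values

**Lemma 10.** *For large $N$ and every $L\ge N$, with probability at least $1-C/L$,*

$$
\log(1/\sigma_r)\le CNr^{-1/2}\log^2L\qquad(1\le r\le n).
$$

We show that an almost null vector of $M$ almost satisfies many higher-order equations. These force it to be spread over many sites, which limits the dimension of any space of such vectors.

*Step 1: derivatives of rational functions.* Let $F$ map $\mathrm U(N)$ to a Euclidean space. Suppose that its coordinates are polynomials in $U,\bar U$ over a common nonvanishing denominator, with all degrees at most $d_0\le L^5$. Write $\partial_H$ for the derivative along $iHU$. We claim that, outside an event of probability $CL^{-7}$,

$$
\|\partial_HF\|\le L^{20}\|H\|\,\|F\|\quad\text{for all Hermitian }H. \tag{23}
$$

Take an orthogonal basis of Hermitian matrices with eigenvalues in $\{0,\pm1\}$. Along an orbit $e^{isH}U$ of a basis element, a scalar $F$ is rational in $e^{is}$, with at most $4d_0$ zeros and poles. If $|F'|>t|F|$, then $e^{is}$ lies within $4d_0/t$ of one of them. This has probability at most $16d_0^2/t$.

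For vector-valued $F$, project onto an independent Gaussian vector. With probability at least $1/2$, this reduces $\|F'\|/\|F\|$ by at most a factor of four. Taking $t=L^{19}$ and a union bound over the basis proves (23).

*Step 2: higher-order equations.* For real matrices $\theta^1,\dots,\theta^p$, define

$$
M_p(\theta^1,\dots,\theta^p)_{ik}=\sum_jU_{ij}\bar U_{kj}\prod_{a=1}^p(\theta^a_{ij}-\theta^a_{kj}),
$$

so that $M_1=M$. Fix $\lambda\in(0,1]$. We claim that, outside an event of probability $CL^{-5}$, every real $\theta$ satisfies

$$
\|M(\theta)\|\le\lambda\|\theta\|\ \Longrightarrow\
\|M_p(\theta,\dots,\theta)\|\le\lambda(L^{28}\|\theta\|)^p\quad(1\le p\le L^2). \tag{24}
$$

Put $\Gamma\theta=(\theta,\lambda^{-1}M(\theta))$, and let $\theta_a(U)$, $1\le a\le3N^2$, be the columns of $(\Gamma^T\Gamma)^{-1}\Gamma^T$. Then $\|\Gamma\theta_a\|\le1$, and every $\theta$ has the expansion

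$$
\theta=\sum_a(\Gamma\theta)_a\,\theta_a. \tag{25}
$$

Let $T_p$ be the array of all $M_p(\theta_{a_1},\dots,\theta_{a_p})$. It is rational, of degree at most $4pN^2+2$. Apply (23) to every $T_p$ with $p\le L^2$, and to the array $(\Gamma\theta_a)_a$. For $\|H\|\le1$, the latter gives

$$
\|\partial_H\theta_a\|\le L^{21},\qquad\|\partial_H[M(\theta_a)]\|\le\lambda L^{21}. \tag{26}
$$

First consider $p=2$. Write $\Phi_a=\Phi(\theta_a)$, and let $H_a$ be its Hermitian part. Then $\|H_a\|\le1$ and $\|\Phi_a-H_a\|\le\lambda/2$. By (26), $\mathrm{Im}\,\mathrm{Tr}(H_b\,\partial_H\Phi_a)=O(\lambda L^{21})$, and the same bound holds with $H_b$ replaced by $\Phi_b^\dagger$. Now

$$
\partial_H\Phi_a=\Phi(\partial_H\theta_a)+i(\theta_a\circ HU)U^\dagger-i\Phi_aH.
$$

The first term does not contribute, because $\mathrm{Tr}(\Phi(\theta)^\dagger\Phi(\theta'))=\sum B_{ij}\theta_{ij}\theta'_{ij}$ is real. Since $\Phi_b^\dagger\Phi_a=\Phi_b\Phi_a^\dagger+O(\lambda)$, the other terms give

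$$
\mathrm{Re}\,\mathrm{Tr}\big[\big(\Phi(\theta_a\circ\theta_b)^\dagger-\Phi_b\Phi_a^\dagger\big)H\big]=O(\lambda L^{21}).
$$

The left side is $\frac12\mathrm{Tr}(M_2(\theta_a,\theta_b)H)$, and $M_2$ is Hermitian. Hence $\|M_2(\theta_a,\theta_b)\|=O(\lambda L^{21})$.

Next let $\partial_b$ be the derivative along $iH_bU$. This direction differs from $i\theta_b\circ U$ by at most $\lambda/2$. Therefore

$$
\begin{aligned}
\partial_b[M_p(\theta_{a_1},\dots,\theta_{a_p})]
={}&iM_{p+1}(\theta_b,\theta_{a_1},\dots,\theta_{a_p})\\
&+\sum_lM_p(\dots,\partial_b\theta_{a_l},\dots)+O(2^p\sqrt N\lambda).
\end{aligned} \tag{27}
$$

For $p=1$, this identity, (26) and the bound on $M_2$ show that $\|\Gamma\partial_b\theta_a\|=O(L^{21})$. Expand $\partial_b\theta_a$ by (25), insert the result in (27), and use (23) for $T_p$. For large $N$ we obtain

$$
\|T_{p+1}\|\le L^{26}\|T_p\|+\lambda L^{2p+2}.
$$

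Since $\|T_1\|\le\lambda N$, it follows that $\|T_p\|\le\lambda L^{27p}$. A last use of (25) proves (24).

*Step 3: partial row overlaps.* Outside an event of probability $C/L$,

$$
\Big|\sum_{j\in A}U_{ij}\bar U_{kj}\Big|\ge L^{-5|A|}\qquad(i\ne k,\ 0<|A|<N). \tag{28}
$$

Indeed, by (7), all $B_{ij}\ge L^{-4}$ except with probability $1/L$. Condition on a row $i$ with this property, and put $t=\sum_{j\in A}B_{ij}$. The restriction of this row to $A$ has a component of squared norm $t(1-t)\ge L^{-4}/2$ orthogonal to the row. Row $k$ is uniform on the unit sphere of the orthogonal complement. Thus (28) fails with conditional probability at most $2L^{5-10|A|}$. Sum over $i$, $k$ and $A$.

*Step 4: spreading.* For $1\le d\le N$, put $\lambda_d=\exp(-C_0d\log^2L)$, with $C_0$ a large constant. Assume (28), and (24) for every $\lambda_d$, for both $U$ and $U^T$. This holds with probability at least $1-C/L$. Note that transposing both $U$ and $\theta$ preserves $\|M(\theta)\|$.

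Suppose that $\|\theta\|_\infty=1$ and $\|M(\theta)\|\le\lambda_d\|\theta\|$. Let $\phi$ be a difference of two rows, or of two columns, of $\theta$. We claim that

$$
\|\phi\|_\infty\ge1/N\ \Longrightarrow\ \#\{j:|\phi_j|\ge\|\phi\|_\infty/2\}\ge d. \tag{29}
$$

We use Turán's second main theorem [17, Ch. 5]. If $1=|t_1|\ge\dots\ge|t_l|$, then for complex $c_j$ and every integer $q\ge0$,

$$
\max_{q<p\le q+l}\Big|\sum_{j\le l}c_jt_j^p\Big|
\ge\Big(\frac{l}{8e(q+l)}\Big)^l\min_{1\le j\le l}|c_1+\dots+c_j|.
$$

Suppose that (29) fails for rows $i,k$. Apply the theorem to the $l<d$ large entries, with $t_j=\phi_j/\|\phi\|_\infty$, $c_j=U_{ij}\bar U_{kj}$ and $q=\lceil10d\log_2L\rceil$. By (28), their power sum has modulus at least $L^{-7d}$ for some $q<p\le q+d$. The other entries contribute at most $2^{-q}\le L^{-10d}$. Hence

$$
|M_p(\theta,\dots,\theta)_{ik}|\ge\tfrac12L^{-7d-p}.
$$

For large $C_0$, this contradicts the upper bound $\lambda_dL^{29p}$ from (24). Columns are treated by transposition, and (29) follows.

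*Step 5: dimension count.* In a corner matrix, the difference between any row and the last row has a zero entry. So (29) with $d=N$ gives $\sigma_1>\lambda_N$. This proves the lemma for $r<49$.

For $r\ge49$, put $d=\lceil7N/\sqrt r\rceil$ and suppose that $\sigma_r\le\lambda_d/N$. Subtracting row and column means leaves $M(\theta)$ unchanged, and reduces the norm of a corner matrix by at most a factor $N$. We obtain an $r$-dimensional space of matrices with zero row and column sums, on which $\|M(\theta)\|\le\lambda_d\|\theta\|$. Some diagonal entry of its orthogonal projection is at least $r/N^2$. The space therefore contains a $\theta$ with

$$
\theta_{i_0j_0}=\|\theta\|_\infty=1,\qquad\|\theta\|^2\le N^2/r.
$$

By (29), every row or column difference obeys $\|\phi\|_\infty^2\le4\|\phi\|^2/d+N^{-2}$. Put $c=\sum_i\theta_{ij_0}^2$. Sum this inequality over all pairs of rows, and separately over the differences between column $j_0$ and each column. The two results are

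$$
c\le\frac4d\|\theta\|^2+\frac1{2N},\qquad
1\le\frac4d\Big(c+\frac{\|\theta\|^2}N\Big)+\frac1{N^2}.
$$

Together they give $1\le20\|\theta\|^2/d^2+3/N\le20/49+3/N$, a contradiction. ∎

## Appendix D. Proof of Proposition 3

Let $E_*=\sum_{r\le\min(\Delta,n)}\log_+(1/\sigma_r)$. By Lemma 10, $E_*\le N\sqrt\Delta\,\Xi$ for a random variable $\Xi$ with $\mathbb E\Xi^2=O(\log^4N)$. Lemma 9 and the Cauchy–Schwarz inequality give

$$
\mathbb EE_*=O(N^{23/12}\log^2N). \tag{30}
$$

Let $s_1\le\dots\le s_{N^2}\le2$ be the singular values of $1-S$. By the definition of $\Delta$,

$$
2\sin\frac{\pi(a-\Delta)}{2N^2}\le s_a\le2\sin\frac{\pi(a+\Delta)}{2N^2}, \tag{31}
$$

where each inequality applies when its angle lies in $[0,\pi/2]$. We also use $\prod_{a=1}^{N^2}2\sin(\pi a/2N^2)=2N$.

By (22), the operator $M$ on all real matrices has the singular values of $(1-S)\,\mathrm{diag}(|U_{ij}|)$. Take the product of its $k$ largest singular values, and divide by the product of the $k$ largest $s_a$. Passing to exterior powers shows that this ratio lies between the products of the $k$ smallest and the $k$ largest moduli $|U_{ij}|$.

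Taking $k=n$ gives

$$
J\le\mu^{-2N}\prod_{ij}|U_{ij}|\prod_{a\ge2N}s_a. \tag{32}
$$

Since $\mathrm{Tr}\,S=N$, we have $\sum s_a^2\le2N^2$. The arithmetic–geometric mean inequality now proves the deterministic bound on $J$. Also, by (31), the last product in (32) is at most $e^{C(\Delta+N)\log N}$.

For a lower bound, take $k=N^2-\Delta$. Restriction to corner matrices has codimension $2N-1$, and $\|M\|_{\rm op}\le2$. Interlacing and (31) therefore give

$$
J\ge2^{-2N-\Delta}\,e^{-E_*}\prod_{ij}|U_{ij}|.
$$

This bound is immediate when $\Delta\ge n$. Together with (7), (30), (32) and Lemma 9, it proves (5).

Finally, (22), (31) and the min-max principle give, for $0<s\le1$,

$$
\#\{r:\sqrt N\sigma_r\le s\}\le\#\{(i,j):NB_{ij}\le s\}+\sqrt s\,N^2+\Delta.
$$

Integrate against $ds/s$ on $(0,\varepsilon)$, treating the $\Delta$ smallest singular values separately. By (7),

$$
\mathbb E\sum_r\log_+\frac{\varepsilon}{\sqrt N\sigma_r}\le(\varepsilon+2\sqrt\varepsilon)N^2+\mathbb EE_*.
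$$

With (30), this proves (6). ∎
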